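# Universal Fourier Neural Operators for nonconvex periodic homogenization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Schneider showed that a single Fourier Neural Operator (FNO) solves the linear elastic cell problem for all microstructures of bounded contrast. Their network imitates a convergent FFT solver. For nonconvex energies no such solver is available: the composite may buckle over arbitrarily many cells and form patterns on arbitrarily many scales. We prove that the effective energy is nevertheless within reach of a finite network. For every continuous stored energy with polynomial growth and coercivity, and every tolerance, one FNO returns the homogenized energy of *every* measurable microstructure. No convexity, stability or smallness of the load is assumed. The network uses the square activation and symbols of order at most one. ReLU activations and bounded symbols suffice if the symbols carry random signs. As a consequence, finitely many correlation functions determine the effective energy to a prescribed accuracy. We also show that the homogeneous symbols underlying FFT solvers cannot achieve this, whatever the size of the network.

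## 1 Introduction

### 1.1 State of the art

The general approximation theorems for FNOs [1, 2], and their application to homogenization [3], give uniform accuracy on compact sets of coefficients. Nguyen and Schneider [4] removed the compactness assumption in linear elasticity. They unroll the scheme of Moulinec and Suquet [5], whose contraction constant depends on the contrast only. Their conclusions point to nonlinear constitutive laws as the next target.

For strongly monotone Lipschitz laws, the scheme remains a contraction. Finite-strain elasticity and phase transformations are different, because the energy is not convex. The effective energy is then a global infimum over all multiples of the unit cell [6, 7]. A single cell does not suffice [7], and instabilities may occur at any wavelength [8].

Neural operators have been trained on hyperelastic cell problems [9]. Recent work also constructs polyconvex surrogates of effective energies [10] and approximates polyconvex envelopes by networks [11, 12], with the deformation gradient as the variable. We know of no result for nonconvex energies that is uniform in the microstructure. The same holds for the older question whether finitely many correlation functions describe a composite, which is well understood for linear materials [13].

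### 1.2 Contributions

Let $d\ge2$, $Y=[0,1]^d$ and $\mathbb M=\mathbb R^{d\times d}$. Let $K$ be a compact set of material parameters in a Euclidean space. We write $\mathcal M$ for the set of all measurable $Y$-periodic fields $\chi$ with values in $K$, and $\langle\cdot\rangle$ for spatial means. The stored energy is a continuous function $W:K\times\mathbb M\to[0,\infty)$ with
$$\alpha_-|\operatorname{sym}F|^p-\alpha_+\le W(m,F)\le\alpha_+(1+|F|^p)\tag{1.1}$$
for some $\alpha_\pm>0$ and $1<p<\infty$. The homogenized energy is
$$W_{\rm hom}(\chi,F)=\inf\{\langle W(\chi,F+\nabla u)\rangle:\ k\in\mathbb N,\ u\text{ Lipschitz and }kY\text{-periodic}\}.$$

**Theorem 1.1.** *Let $W$ satisfy (1.1), and let $\rho,\delta>0$.*

*(a) There is an FNO $\mathcal F$ with the square activation, constant biases and symbols of size $O(1+|\xi|)$ such that*
$$|\mathcal F(\chi,F)-W_{\rm hom}(\chi,F)|\le\delta\quad\text{for all }\chi\in\mathcal M,\ |F|\le\rho.$$
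*Its hidden fields are bounded in every $L^q$, $q<\infty$, uniformly in the input.*

*(b) There is a ReLU FNO $\mathcal F_\omega$ of fixed size, whose symbols depend on independent random signs $\omega$ and obey Mikhlin bounds uniformly in $\omega$, such that*
$$\mathbb E_\omega|\mathcal F_\omega(\chi,F)-W_{\rm hom}(\chi,F)|\le\delta\quad\text{for all }\chi\in\mathcal M,\ |F|\le\rho.$$

By (b) and Fubini's theorem, every probability distribution of inputs admits a deterministic ReLU FNO with mean error at most $\delta$, of a size that does not depend on the distribution. Part (a) has a consequence that does not involve networks.

**Corollary 1.2.** *There is $n=n(W,\rho,\delta)$ with the following property. If two microstructures have the same correlation functions $\langle\chi(\cdot+y_1)\otimes\dots\otimes\chi(\cdot+y_k)\rangle$ for all $k\le n$, their homogenized energies differ by at most $2\delta$ for $|F|\le\rho$.*

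The Eshelby–Green operator has a symbol that is homogeneous of degree zero. Such symbols are not enough.

**Proposition 1.3.** *For $d=2$, there are a polynomial $W$ satisfying (1.1) and smooth $\chi_1,\chi_2\in\mathcal M$ with $W_{\rm hom}(\chi_1,0)\ne W_{\rm hom}(\chi_2,0)$, on which every FNO with constant biases and positively $0$-homogeneous symbols returns the same value.*

Our proof does not imitate a solver. It shows that two microstructures which no network can distinguish have the same effective energy. There are three steps.

1. We encode lower bounds for $W_{\rm hom}$ as submartingales along a random zoom into the microstructure (section 2).
2. We project an almost optimal lower bound onto quantities that networks can observe. The result certifies the same bound for every indistinguishable microstructure (section 3).
3. We implement the one operation that compares length scales by a commutator or by random signs (section 4).

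Several ingredients have classical models. The recursion in step 1 is related to the lamination recursion of Kohn and Strang [14], and smoothing its subsolutions follows Krylov [15]. The observables in step 2 resemble the adapted functions of Hoover and Keisler [16]. Step 3 uses Bony's paraproduct [17] and a commutator of Calderón's type [18].

## 2 Homogenization of nonconvex energies

### 2.1 The problem and its normal form

We regard $F$ as a further, spatially constant material parameter. This changes only the constants in (1.1). It thus suffices to treat $W_{\rm hom}(\chi):=W_{\rm hom}(\chi,0)$. We call a field $v$ *admissible* if it is the gradient of a Lipschitz $kY$-periodic map for some $k$. Fix $\delta>0$.

**Lemma 2.1.** *There are $R,\Lambda>0$ and a continuous function $w(m,G)$, periodic in each entry of $G\in\mathbb M$, such that $\tilde W=w+\Lambda|G|^2$ has the following properties for every $\chi$.*

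1. *$\langle\tilde W(\chi,v)\rangle\ge W_{\rm hom}(\chi)-\delta$ for all admissible $v$.*
2. *$\langle\tilde W(\chi,v)\rangle\le W_{\rm hom}(\chi)+\delta$ for some admissible $v$ with $|v|\le R$.*

Let $\mathcal K$ be the compact set of functions of $G$ with the period, the bound and the modulus of continuity of $w$. Choose a Fejér operator $S$ in the variable $G$ with $\|Su-u\|_\infty\le\delta$ on $\mathcal K$. Its range $\mathcal T$ is a finite-dimensional space of trigonometric polynomials, which we equip with a Euclidean norm and the pointwise order. Set $\eta=\delta/R^2$. Constants $C_\delta$ depend only on the objects chosen so far.

### 2.2 The dynamic-programming framework

Let $Q=(-\frac12,\frac12)^d$, and let $\|\cdot\|$ be the norm of $L^2(Q)$. Let $n<N<b$ be powers of two. Divide $Q$ into $n^d$ subcubes and give it the Kuhn triangulation of width $1/N$. The space $\mathcal V=\mathcal V_n$ consists of the gradients of those continuous piecewise affine maps $Q\to\mathbb R^d$ that vanish within distance $1/N$ of the faces of the subcubes. We use the compact convex set
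$$\mathcal Q=\{Z\in\mathcal T:\ \|Z\|_\infty\le\|w\|_\infty,\ \ Z(G)\le\langle Z(G+V)\rangle+(\Lambda+\eta)\|V\|^2\text{ for all }G\in\mathbb M,\ V\in\mathcal V\}.$$

An *offset* $o\in\{1,2,4,\dots,b/2\}$ defines scales $r_j=ob^{-j}$, $j\in\mathbb Z$. Let $X_\infty$ be uniform on the torus $Y$ and let $z_j$ be uniform on $Q$, all independent. The *zoom* is
$$X_j=X_\infty-\sum_{i\ge j}r_iz_i,\qquad\text{so that}\qquad X_{j+1}=X_j+r_jz_j.$$
Let $\mathbb E_j$ be the conditional expectation given $X_j$ and $(z_i)_{i<j}$. These variables are independent of $(z_i)_{i\ge j}$. Hence $\mathbb E_jg(X_\infty)=(\pi_j*g)(X_j)$, where $\pi_j$ is the density of $X_\infty-X_j$. It is the dilation by $r_j$ of an even function $\pi\in C_c^\infty$.

For a random variable $f$, write $f_j=\mathbb E_jf$ and $\Delta f_j=f_{j+1}-f_j$. As $r_j$ is an integer for $j\le0$, we have $f_j\to\mathbb Ef$ for $j\to-\infty$. When dealing with a $kY$-periodic field, we take $X_\infty$ uniform on $kY$. This has no effect on quantities built from $Y$-periodic fields.

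**Proposition 2.2.** *There are $n$ and $L$ such that the following holds for all large $N$ and $b=LN$. For every $\chi$ and every offset there are measurable $Y$-periodic maps $U_j:\mathbb R^d\to\mathcal Q$, $j\in\mathbb Z$, with*

1. *$U_j(x)(G)\le\int_QU_{j+1}(x+r_jz)(G+V(z))\,dz+\Lambda\|V\|^2$ for all $x$, $G$ and $V\in\mathcal V$,*
2. *$U_j(X_j)\le\mathbb E_j\,Sw(\chi(X_\infty),\cdot)$,*
3. *$\langle SU_j\rangle(0)\ge W_{\rm hom}(\chi)-4\delta$.*

Item 1 involves only moves in $\mathcal V$. Every admissible field consists almost entirely of such moves.

**Lemma 2.3.** *Let $v$ be admissible with $|v|\le R$, and $v_j=\mathbb E_jv(X_\infty)$. Regard $\Delta v_j$ as a function of $z_j\in Q$. For at least one offset,*
$$e(v):=\sum_j\mathbb E\operatorname{dist}^2(\Delta v_j,\mathcal V)\le C_dR^2\,\frac{\log(2nL)}{\log b}.$$

The results of this section are proved in Appendix A.

## 3 Fourier neural operators via martingale features

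### 3.1 Networks and circuits

As in [4], an FNO is a finite composition of layers $v\mapsto\sigma(\mathbf Wv+\mathbf b+\mathbf K\star v)$. The activation $\sigma$ acts on some of the components, and $\mathbf K\star$ multiplies the Fourier coefficients by a matrix-valued symbol, without truncation. Complex channels count as two real ones. The output is the spatial mean of one channel of the last layer.

Call a symbol *log-periodic* if it is smooth away from the origin and invariant under $\xi\mapsto2^k\xi$ for some $k\ge1$. Its value at the origin is arbitrary. By Mikhlin's theorem, such symbols act boundedly on $L^q(Y)$, $1<q<\infty$.

We need one more operation. Let $\xi_0\ne0$ and $0<\varrho\le|\xi_0|/100$. Take $\psi\in C_c^\infty(B(\xi_0,\varrho))$, and $\tilde\psi\in C_c^\infty(B(\xi_0,3\varrho))$ equal to one on $B(\xi_0,2\varrho)$. For a set of scales $\Sigma=2^{i+k\mathbb Z}$, the *paraproduct gate* is
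$$\Pi(f,g)=\sum_{\lambda\in\Sigma}\tilde\psi(D/\lambda)\big(f\cdot\psi(D/\lambda)g\big).\tag{3.1}$$

A *circuit* is a map from $\mathcal M$ to fields that is built from constants and components of $\chi$ by finitely many sums, products, log-periodic multipliers and gates (3.1). Let $\mathcal G$ be the closure of the circuits in the seminorms $\sup_\chi\|\cdot\|_{L^q}$, $q<\infty$. Let $\mathcal S$ be the set of real, spatially constant elements of $\mathcal G$.

**Proposition 3.1.** *The gate $\Pi$ is bounded from $L^{2q}\times L^{2q}$ to $L^q$ for $1<q<\infty$. Every element of $\mathcal S$ can be approximated to any accuracy in both senses of Theorem 1.1.*

The proof is given in section 4. In particular, $\mathcal G$ is closed under all four operations, and $\mathcal S$ is a closed algebra of bounded functions on $\mathcal M$. Our task is to prove $W_{\rm hom}\in\mathcal S$.

### 3.2 Features of the zoom

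Fix an offset. We define three classes of real random objects that depend on $\chi$: variables $\mathcal X$, adapted sequences $\mathcal H$, and increments $\mathcal J$. The *basic features* form the smallest classes obeying the following rules.

- **(R1)** $\mathcal X$ and $\mathcal H$ are unital algebras, and $\mathcal X$ contains the components of $\chi(X_\infty)$. The class $\mathcal J$ is a vector space with $\mathcal H\mathcal J+\mathcal J\mathcal J\subset\mathcal J$.
- **(R2)** If $f\in\mathcal X$, then $(f_j)\in\mathcal H$ and $(\Delta f_j)\in\mathcal J$.
- **(R3)** Let $s\in\mathcal J$, and let $e,e'$ be bounded functions on $Q$ with $\langle e'\rangle=0$. Then $g_j=\mathbb E_j[s_je(z_j)]$ defines an element of $\mathcal H$, and $(g_je'(z_j))$ and $(\mathbb E_js_j)$ belong to $\mathcal J$.
- **(R4)** If $s\in\mathcal J$, then $(\sum_{i<j}s_i)\in\mathcal H$ and $\sum_is_i\in\mathcal X$.

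From now on, $\mathcal X,\mathcal H,\mathcal J$ denote the closures of these classes in the seminorms
$$\sup_\chi\|f\|_q,\qquad\sup_\chi\big\|\sup_j|g_j|\big\|_q,\qquad\sup_\chi\Big\|\Big(\sum_js_j^2\Big)^{1/2}+\sum_j|\mathbb E_js_j|\Big\|_q,\qquad q<\infty.$$
Let $\mathcal H^+$ be the closure of $\mathcal H+\mathcal J$ in the seminorms of $\mathcal H$. The elements of these spaces are the *features*. Boundedness of a feature is always meant uniformly in $\chi$.

**Lemma 3.2.** *The rules (R1)–(R4) remain valid for the closures. In $\mathcal X$, $\mathcal H$ and $\mathcal H^+$, bounded elements are dense, and continuous functions of polynomial growth of finitely many elements are again elements.*

**Proposition 3.3.** *If $f\in\mathcal X$, then $\mathbb Ef\in\mathcal S$.*

Both statements are proved in Appendix B.

### 3.3 From certificates to the main result

Let $\psi:Q\to\mathcal T$ have mean zero and be constant on the simplices. For $Z\in\mathcal Q$, define the gain of a move and the best gain by
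$$\gamma(Z,\psi,V;G)=Z(G)-\int_Q(Z+\psi(z))(G+V(z))\,dz-(\Lambda+2\eta)\|V\|^2,$$
$$q(Z,\psi;G)=\max_{V\in\mathcal V}\gamma(Z,\psi,V;G).$$

We use times $t\in\frac12\mathbb Z\cup\{\pm\infty\}$, with $\mathbb E_t=\mathbb E_{\lceil t\rceil}$ and $f_t=\mathbb E_tf$. A sequence indexed by finite $t$ is a feature if it lies in $\mathcal H$ at the times $j$ and in $\mathcal H^+$ at the times $j+\frac12$.

A *certificate* consists of a bounded $\mathcal T$-valued $f\in\mathcal X$, a $\mathcal Q$-valued feature $(Z_t)$, and a constant $Z_{-\infty}\in\mathcal Q$. We put $Z_\infty=Sw(\chi(X_\infty),\cdot)$. Let $\psi_j$ be the simplex-wise average of $\Delta f_j$ in the variable $z_j$, and set
$$q_j=q(Z_j,\psi_j;\cdot),\qquad D_t=\sum_{j\le t}q_j,\qquad y_t=Z_t-f_t-D_t.$$
The certificate is good if $y$ is nearly increasing. To measure this, we use the clock
$$c_j=\mathbb E_j|\Delta f_j|^2,\qquad c_{j+1/2}=|\Delta f_j|^2,\qquad c_{\pm\infty}=1,\qquad\tau_t=\sum_{s\le t}c_s,$$
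and the *defect*
$$\mathfrak d(G)=\sum_{s<t}c_sc_t\,\big(y_s(G)-y_t(G)\big)_+.$$
Below, constants $C$ may depend on $\delta,n,N,b$, but not on $\varepsilon$ or $\chi$.

**Proposition 3.4 (existence).** *For every ultrafilter $\mathfrak u$ on $\mathcal M$, every offset and every $\varepsilon\in(0,1)$, there is a certificate with*
$$(SZ_{-\infty})(0)\ge\lim_{\mathfrak u}W_{\rm hom}-4\delta,\qquad\lim_{\mathfrak u}\mathbb E|f|^{16}\le C_\delta,\qquad\lim_{\mathfrak u}\mathbb E\!\int\!\mathfrak d(G)\,dG\le C\varepsilon.$$
*The integral extends over one period, and its expectation belongs to $\mathcal S$.*

**Proposition 3.5 (validity).** *Suppose that a certificate satisfies $\mathbb E|f|^{16}\le C_\delta$ and $\mathbb E\int\mathfrak d\,dG\le C\varepsilon$ for some $\chi$. Then, with new constants of the same kind, every admissible $v$ with $|v|\le R$ obeys*
$$(SZ_{-\infty})(0)\le\langle\tilde W(\chi,v)\rangle+4\delta+C_\delta\,e(v)^{1/2}+C\varepsilon^{1/16}.$$

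The proofs are in Appendix C.

*Proof of Theorem 1.1.* The bounded functions on $\mathcal M$ are the continuous functions on its compact space of ultrafilters. Let $\mathfrak u,\mathfrak u'$ be ultrafilters along which all elements of $\mathcal S$ have equal limits. By the Stone–Weierstrass theorem and Proposition 3.1, it suffices to show that $W_{\rm hom}$ has equal limits as well.

Since $C_\delta$ does not depend on $N$, we may choose $N$ so large that the bound of Lemma 2.3 implies $C_\delta e(v)^{1/2}\le\delta$. For each $\chi$, take the field $v$ of Lemma 2.1(2) and an offset provided by Lemma 2.3. There are finitely many offsets, so one of them occurs on a set belonging to $\mathfrak u'$.

For this offset, take the certificate of Proposition 3.4 for $\mathfrak u$. Both expectations in that proposition belong to $\mathcal S$, so they have the same limits along $\mathfrak u'$. Proposition 3.5 gives
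$$\lim_{\mathfrak u}W_{\rm hom}\le\lim_{\mathfrak u'}W_{\rm hom}+10\delta+C\varepsilon^{1/16}.$$
Let $\varepsilon\to0$, then $\delta\to0$, and exchange the roles of the ultrafilters. ∎

*Proof of Corollary 1.2.* We have shown that $W_{\rm hom}$ is within $\delta$ of the mean of a circuit. This mean is a translation-invariant polynomial in $\chi$, of some degree $n$, and it is continuous in some $L^q$. On a Fejér mean of $\chi$, it is a finite combination of products $\hat\chi(\xi_1)\otimes\dots\otimes\hat\chi(\xi_k)$ with $k\le n$ and $\sum\xi_i=0$. These are Fourier coefficients of the correlation functions. ∎

## 4 Construction of the paraproduct gate

This section proves Proposition 3.1. Write $g_\lambda=\psi(D/\lambda)g$ and $\tilde\psi_\lambda=\tilde\psi(D/\lambda)$. For independent signs $\omega_\lambda$, put
$$T_\omega g=\sum_\lambda\omega_\lambda g_\lambda,\qquad\tilde T_\omega=\sum_\lambda\omega_\lambda\tilde\psi_\lambda.$$
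These multipliers satisfy Mikhlin bounds uniformly in $\omega$ and $\Sigma$, and
$$\Pi(f,g)=\mathbb E_\omega\,\tilde T_\omega(f\cdot T_\omega g).\tag{4.1}$$
This proves that $\Pi$ is bounded.

**Random signs and ReLU.** Replace each gate of a circuit by the average of $M$ independent samples of (4.1). By the Marcinkiewicz–Zygmund inequality, the error is $O(M^{-1/2})$ in every $L^q$, taken jointly in $x$ and $\omega$. All hidden fields remain bounded in every $L^q$, uniformly in $\chi$ and $\omega$.

Next, write products in terms of squares. Replace $t^2$ by its piecewise affine interpolant on $[-k,k]$ with spacing $1/k$, extended by constants. This is a ReLU network, and its error is at most $(1+|t|)^3/k$. By Hölder's inequality, the resulting error in the output tends to zero uniformly in $\chi$ and $\omega$. This gives the approximation in sense (b).

**A deterministic commutator.** Let $T,\tilde T$ be the multipliers with all signs positive. Suppose that the ratio $B$ of consecutive scales in $\Sigma$ is large. For $\lambda<\mu$, only frequencies of $f$ in $\mu B(\xi_0,4\varrho)$ contribute to $\tilde\psi_\mu(fg_\lambda)$. For $\lambda>\mu$, only frequencies in $\lambda B(-\xi_0,4\varrho)$ do.

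Choose a smooth $\zeta$ that equals $\pm1$ on $B(\pm\xi_0,4\varrho)$ and vanishes outside the two balls $B(\pm\xi_0,5\varrho)$. Put $h=\sum_\lambda\lambda^{-1}\zeta(D/\lambda)f$. Then
$$(\mu-\lambda)\,\tilde\psi_\mu(hg_\lambda)=\Big(1-\frac{\min(\lambda,\mu)}{\max(\lambda,\mu)}\Big)\tilde\psi_\mu(fg_\lambda)\quad\text{for all }\lambda,\mu\in\Sigma.\tag{4.2}$$

Let $\partial$ be the derivative in the direction $\xi_0$, and let $T_1=\sum_\mu\mu\tilde\psi_\mu$, a multiplier of order one. We have $\sum_\lambda\lambda g_\lambda=\partial\tilde g$, where $\tilde g$ is a log-periodic multiplier applied to $g$. Likewise, $\partial h$ is a log-periodic multiplier applied to $f$. Summing (4.2) and using Leibniz's rule, we obtain
$$\Pi(f,g)+\mathcal R(f,g)=\tilde T(f\,Tg-\tilde g\,\partial h)+\big[\tilde T\partial(h\tilde g)-T_1(h\,Tg)\big],\tag{4.3}$$
$$\mathcal R(f,g)=\sum_{k\ne0}B^{-|k|}\sum_\lambda\tilde\psi_{B^k\lambda}(fg_\lambda).$$
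The identity holds for trigonometric polynomials and extends to $L^{2q}$ in the sense of distributions. The inner sums in $\mathcal R$ are bounded as in (4.1), so $\mathcal R$ has norm $O(1/B)$.

The right-hand side of (4.3) is an FNO with the square activation. The bracket is a single matrix-valued multiplier of order one, applied to the two channels $h\tilde g$ and $h\,Tg$. Its output is bounded in $L^q$ by (4.3) itself.

Finally, split a given $\Sigma$ into $k$ sets of ratio $B^k$ and apply (4.3) to each. The total error has norm $O(kB^{-k})$, which tends to zero. This gives the approximation in sense (a). ∎

## 5 An example

We prove Proposition 1.3. Let $K\subset\mathbb C$ be the unit circle, and put
$$\chi_1=e^{2\pi ix_1},\qquad\chi_2=\Theta(\chi_1),\qquad\Theta(\zeta)=\zeta\,\frac{\zeta-1/2}{1-\zeta/2}=-\tfrac12\zeta+\tfrac34\zeta^2+\tfrac38\zeta^3+\dots$$
On functions of $x_1$, a $0$-homogeneous multiplier is a combination of the projections onto positive, zero and negative frequencies. As $\Theta$ is inner and $\Theta(0)=0$, composition with $\Theta$ preserves the measure and commutes with these projections [19]. It also commutes with pointwise maps. Hence the outputs for $\chi_1$ and $\chi_2$ agree.

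The energy uses a three-wave resonance, as in Šverák's example [20]:
$$W(m,G)=\beta+|G|^4+\tfrac7{16}(G_{12}^2+G_{22}^2)+\Lambda\big(G_{11}^2+(G_{21}-G_{22})^2\big)-2\operatorname{Re}(m)G_{12}G_{22},$$
where $\beta$ is large enough to make $W$ nonnegative. For $\chi_1$ and $u=\frac s{2\pi}(\sin2\pi x_2,\ \sin2\pi(x_1+x_2))$, the quadratic part has mean $(\frac7{16}-\frac12)s^2$. Taking $s$ small gives $W_{\rm hom}(\chi_1)<\beta$.

For $\chi_2$, let $a=\operatorname{Re}\chi_2$ and consider frequencies $(\xi,t)$ with $t\ne0$. The quadratic part weights the Fourier coefficients of $\partial_2u_1$ and $\partial_2u_2$ by
$$\omega_1(\xi)=\tfrac7{16}+\Lambda\xi^2/t^2,\qquad\omega_2(\xi)=\tfrac7{16}+\Lambda(\xi-t)^2/t^2.$$
The coefficient $\hat a(k)$ couples $\xi$ with $\xi+k$, and $\omega_1(\xi)\omega_2(\xi+k)\ge\frac7{16}\big(\frac7{16}+\frac\Lambda4(k/t-1)^2\big)$. The quadratic part therefore has nonnegative mean on all admissible fields if
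$$\sup_{t\neq0}\sum_k|\hat a(k)|\Big[\tfrac7{16}\Big(\tfrac7{16}+\tfrac\Lambda4(k/t-1)^2\Big)\Big]^{-1/2}\le1.$$
The coefficients are summable, and in a fixed finite set at most one $k$ has $k/t$ close to one. So the left-hand side tends to $\frac{16}7\max|\hat a|=\frac67$ as $\Lambda\to\infty$. For large $\Lambda$, we obtain $W_{\rm hom}(\chi_2)=\beta$. ∎

## 6 Conclusions

Uniform accuracy over all microstructures does not require a convergent solver, a unique solution or a convex energy. We close with three remarks on the scope of the result.

1. Theorem 1.1 concerns the effective energy. Minimizing fields need not exist, be unique or be $Y$-periodic, so there is no solution operator to approximate in general.
2. The proof uses compactness and gives no bound on the size of the network. Energies that blow up as $\det F\to0$ are not covered.
3. We do not know whether deterministic networks with bounded symbols suffice. Proposition 1.3 shows that, with constant biases, their symbols could not all be homogeneous.

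## Appendix A. Arguments for the dynamic-programming framework

### A.1 Proof of Lemma 2.1

Let $\mathsf M$ be the maximal operator. We use Lipschitz truncation [21]: for a periodic Sobolev map $u$ and $\lambda>0$, there is a periodic $u^\lambda$ with $|\nabla u^\lambda|\le c_d\lambda$ and $\nabla u^\lambda=\nabla u$ a.e. on $\{\mathsf M|\nabla u|\le\lambda\}$. Volumes are normalized by that of the period cell.

Take an almost minimizing $u$ with energy at most $\alpha_+$. Korn's inequality is scale invariant, so $\langle(\mathsf M|\nabla u|)^p\rangle\le C$. Hence some $\lambda\in[1,\lambda_0]$ satisfies $\lambda^p|\{\mathsf M|\nabla u|>\lambda\}|\le C/\log\lambda_0$. Passing to $u^\lambda$ raises the energy by at most $C/\log\lambda_0$. Fix $\lambda_0$ large and put $R=c_d\lambda_0$.

Choose a continuous $w\ge-\Lambda R^2$ of period $10R$ that equals $W-\Lambda\min(|G|^2,R^2)$ for $|G|\le4R$. Then $\tilde W=W$ for $|G|\le R$, which proves (2).

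Moreover, $\tilde W\ge W$ for $|G|\le4R$, and $\tilde W\ge\Lambda(|G|-R)_+^2$ everywhere. For (1), we may assume $\langle\tilde W(\chi,\nabla u)\rangle\le\alpha_+$. Then $|\{\mathsf M|\nabla u|>4R\}|\le C/\Lambda$, and so
$$\langle W(\chi,\nabla u^{4R})\rangle\le\langle\tilde W(\chi,\nabla u)\rangle+C(R)/\Lambda.$$
Choose $\Lambda$ large. ∎

### A.2 Proof of Proposition 2.2

*Free moves.* For $u\in\mathcal K$, put
$$u^{qc}(G)=\inf_{\phi\in C_c^\infty(Q)^d}\langle u(G+\nabla\phi)+\Lambda|\nabla\phi|^2\rangle.$$
By Dacorogna's formula [22], $u^{qc}+\Lambda|\cdot|^2$ is quasiconvex. Let $\mu,\theta>0$. By compactness, finitely many $\phi$ achieve the infimum within $\mu/2$ for all $u$ and $G$.

Extend each such $\phi$ periodically and replace it by $\phi(k\,\cdot)/k$ with $k$ large. After a cut-off, every translate of its gradient is then close in $L^2(Q)$ to the gradient of a test function. Now average the gradients over $n^d$ subcubes with $n$ large. We obtain a finite set $\mathcal P\ni0$ of mean-zero fields, constant on the subcubes, with two properties.

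- The number $\min_{P\in\mathcal P}\langle u(G+P)+\Lambda|P|^2\rangle$ is within $\mu$ of $u^{qc}(G)$, for all $u\in\mathcal K$ and all $G$.
- For all large $N$, every cyclic shift of $P\in\mathcal P$ by subcubes is within $\theta\|P\|$ of $\mathcal V_1$.

*The recursion.* For $J\in\mathbb N$, start from $u^J_J=\pi_J*w(\chi,\cdot)$. For $j<J$, set
$$\tilde u^J_j(x,G)=\min_{V\in\mathcal V}\int_Qu^J_{j+1}(x+r_jz,G+V(z))\,dz+\Lambda\|V\|^2,$$
$$u^J_j(x,G)=\min_{P\in\mathcal P}\langle\tilde u^J_j(x,G+P)+\Lambda|P|^2\rangle.$$
These functions of $G$ lie in $\mathcal K$. The function $Su^J_j$ is within $C_\delta\mu$ of $S(\tilde u_j^J)^{qc}$ in $C^2$. For small $\mu$, it therefore belongs to $\mathcal Q$. As zero moves are allowed, $u^J_j\le\tilde u^J_j$, $u^J_j\le\pi_j*w(\chi,\cdot)$, and $u_j^J$ decreases in $J$. Thus $U_j=\lim_JSu^J_j$ satisfies (1) and (2). For (3), it suffices to prove
$$\langle u^J_{j_0}(\cdot,0)\rangle\ge W_{\rm hom}(\chi)-2\delta\quad\text{for }j_0\le0,\tag{A.1}$$
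because the left-hand side increases with $j_0$.

*The optimal strategy.* Run the zoom on the torus $r_{j_0}Y$, and start with $G_{j_0}=0$. At step $j$, take the optimal $P$ for $(X_j,G_j)$ and shift it cyclically by an independent uniform lattice shift $\omega_j$. On each subcube, add the restriction of the optimal $V$ for $(X_j,G_j+P')$, where $P'$ is the value of the shifted field on that subcube. The added field belongs to $\mathcal V$ and has mean zero on each subcube. Call the sum $V_j$, and put $G_{j+1}=G_j+V_j(z_j)$.

The value of the shifted field at $z_j$ is independent of $z_j$. Hence the strategy realizes the recursion exactly. As $(G_j)$ is a martingale,
$$\langle u^J_{j_0}(\cdot,0)\rangle=\mathbb E\,\tilde W(\chi(X_\infty),G_J),\qquad\Lambda\sum_j\mathbb E\|V_j\|^2=\Lambda\,\mathbb E|G_J|^2\le2\|w\|_\infty.\tag{A.2}$$
The projection $\tilde V_j$ of $V_j$ onto $\mathcal V_1$ satisfies $\|V_j-\tilde V_j\|\le\theta\|V_j\|$. By orthogonality of martingale increments, $\|G_J-\sum_j\tilde V_j(z_j)\|_2\le C_\delta\theta$.

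*Realization as a gradient.* Condition on the shifts $\omega_j$, and consider the grids $X_j+r_j\mathbb Z^d$. Since $X_j=X_{j+1}-r_jz_j$, the grids of level at most $j$ are independent of $(X_k)_{k>j}$. Also, $X_j$ is the point of its grid nearest to $X_{j+1}$. Given these grids, $X_j$ thus determines the past, and hence $\tilde V_j$.

On the grid cube with center $x$, let $g_j$ be the rescaled field $\tilde V_j$ that the strategy uses when $X_j=x$. Then $g_j$ is admissible and $g_j(X_{j+1})=\tilde V_j(z_j)$. Put $e_j=g_j(X_\infty)-g_j(X_{j+1})$.

We have $|X_\infty-X_{j+1}|_\infty\le r_j/N$, and the potential of $g_j$ vanishes within this distance of the cube faces. Therefore $\mathbb E_je_j=0$. Since $g_j$ is piecewise constant on a mesh of width $r_j/N$,
$$\langle|g_j(\cdot+y)-g_j|^2\rangle\le C_dN|y|r_j^{-1}\langle|g_j|^2\rangle.$$
For $k\ge j$, we apply this with $y=X_\infty-X_{\max(k,j+1)}$ and obtain
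$$\|(\mathbb E_{k+1}-\mathbb E_k)e_j\|_2^2\le C_dNb^{-\max(1,k-j)}\,\mathbb E\|\tilde V_j\|^2.$$
For fixed $k-j$, these terms are orthogonal. Summing over $k-j$ and averaging over the shifts gives $\|\sum_je_j\|_2\le C_\delta L^{-1/2}$.

The field $v=\sum_jg_j$ is admissible and independent of $X_\infty$, and
$$\|v(X_\infty)-G_J\|_2\le C_\delta(\theta+L^{-1/2}).$$
For small $\theta$ and large $L$, the uniform continuity of $w$, (A.2) and Lemma 2.1(1) give (A.1). ∎

### A.3 Proof of Lemma 2.3

The squared distance to $\mathcal V$ is a quadratic form, and $X_j$ is uniform. By Parseval's identity,
$$e(v)\le\sum_{\xi\ne0}|\hat v(\xi)|^2\sum_jE(r_j\xi),$$
$$E(k)=|\hat\pi(k/b)|^2\sup_{|a|=1}\operatorname{dist}^2\Big((e^{ik\cdot z}-\langle e^{ik\cdot z}\rangle)\,a\otimes\tfrac k{|k|},\ \mathcal V+i\mathcal V\Big).$$
Clearly $E(k)\le C_d\min(|k|^2,1,b^2/|k|^2)$.

For $n\le|k|\le N$, multiply the potential $ae^{ik\cdot z}/(i|k|)$ by a smooth cut-off that vanishes within $1/|k|$ of the subcube faces and equals one at distance $2/|k|$. Its nodal interpolant has gradient in $\mathcal V+i\mathcal V$. This gives $E(k)\le C_d(n/|k|+|k|^2/N^2)$.

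Hence $\sum_{i\in\mathbb Z}E(2^i\xi)\le C_d\log(2nL)$. Averaging over the $\log_2b$ offsets proves the claim. ∎

## Appendix B. Arguments for the features

We use the inequalities of Doob and Burkholder–Davis–Gundy, and the following facts for $1<q<\infty$ [23, 24].

- The map $(x_j)\mapsto(\mathbb E_jx_j)$ is bounded on $L^q(\ell^1)$ and on $L^q(\ell^2)$.
- If $|s_j|\le C$ and $\mathbb E_j\sum_{i\ge j}(s_i^2+|\mathbb E_is_i|)\le C$ for all $j$, then $\sup_j|\sum_{i<j}s_i|$ has an exponential moment controlled by $C$. We call such increments *bounded*.

### B.1 Proof of Lemma 3.2

By these inequalities and Hölder's inequality, all operations in (R1)–(R4) are continuous. So they extend to the closures.

The operations (R1)–(R3) preserve boundedness. Applied to bounded increments, (R4) produces features with a uniform exponential moment. For every $a>0$, bounded continuous functions can be approximated by polynomials in the norm $\sup_xe^{-a|x|}|\cdot|$ [25]. Hence the truncations of these features are features, and they converge to them.

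By induction, every basic feature is a limit of bounded features. For bounded features, the last assertion of the lemma is the Weierstrass theorem. The general case follows by approximation, since all moments are bounded. ∎

### B.2 A calculus across scales

We consider sequences $a=(a_j)$ of smooth periodic fields that depend on $\chi$. For $k\in\{1,2,\infty\}$, their *$\ell^k$-seminorms* are
$$\sup_\chi\big\|(r_j^{|\nu|}\partial^\nu a_j)_j\big\|_{L^q(Y;\ell^k)},\qquad1<q<\infty,\ \nu\in\mathbb N_0^d.$$
Averaging $a_j$ over balls of radius $Cr_j$ is bounded on $L^q(\ell^k)$, by the maximal inequality, duality and interpolation. By Sobolev's inequality, the seminorms thus control local suprema over such balls. The shifts $a\mapsto(a_j(\cdot+r_jz))$ are consequently continuous, and smooth in $z$.

We define four spaces.

- $\mathcal D_0$ is spanned by the sequences $1_{j\in I}\,\psi(r_jD)g$, where $g\in\mathcal G$, $\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ and $I$ is a residue class. Their $\ell^2$-seminorms are finite by the Littlewood–Paley inequality.
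- $\mathcal L$ is the $\ell^1$-closed span of products of two or more elements of $\mathcal D_0$.
- $\mathcal D$ is the $\ell^2$-closure of $\mathcal D_0+\mathcal L$.
- $\mathcal A$ consists of the sequences $u$ with finite $\ell^\infty$-seminorms and $u\mathcal D_0\subset\mathcal D$.

Then $\mathcal D\mathcal D\subset\mathcal L$. The space $\mathcal A$ is a closed algebra that contains $\mathcal D$ and multiplies $\mathcal D$ and $\mathcal L$ into themselves. Both $\mathcal D$ and $\mathcal L$ are invariant under index shifts, spatial shifts and compactly supported averages of spatial shifts. A dyadic decomposition shows that $(\varphi(r_jD)g)\in\mathcal D$ if $g\in\mathcal G$ and $\varphi$ is a Schwartz function with $\varphi(0)=0$.

Call a sequence *lacunary* if the spectrum of $a_j$ lies in $r_j^{-1}$ times a fixed annulus, and $a_j$ vanishes outside a residue class that is sufficiently sparse in terms of this annulus. A lacunary sequence can be recovered from its sum by filtering. Hence it belongs to $\mathcal D_0$ if and only if $\sum_ja_j\in\mathcal G$. Every element of $\mathcal D_0$ is a finite sum of lacunary sequences whose symbols are supported in arbitrarily small balls.

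**Lemma B.1.** *Let $l\in\mathcal L$ and $g\in\mathcal G$, and let $\varphi$ be a Schwartz function. Then*

1. *$\sum_jl_j\in\mathcal G$,*
2. *$(\varphi(r_jD)g)\in\mathcal A$,*
3. *$(\sum_{i<j}l_i)\in\mathcal A$.*

*Proof.* Let $a$ be lacunary on the class $I$, with symbol supported in $B(\xi_0,\varrho)$. Suppose that the spectrum of $f\in\mathcal G$ avoids the shells $\varrho\le r_j|\xi|\le4\varrho$, $j\in I$. Let $f_{<j}$ be the part of $f$ with $r_j|\xi|<\varrho$. Then $f_{<j}a_j=\tilde\psi(r_jD)(fa_j)$, and the sum of these terms is a gate (3.1). Therefore
$$(f_{<j}a_j)\in\mathcal D_0.\tag{B.1}$$
In particular, for $a,a'\in\mathcal D_0$ on a common, sufficiently sparse class,
$$\Big(a_j\sum_{i<j}a'_i\Big)\in\mathcal D_0.\tag{B.2}$$

(1) It suffices to treat $l=a^1\cdots a^k$ with factors in $\mathcal D_0$ on one sparse class. We use induction on $k$, the case $k=1$ being clear. With $A^\nu_j=\sum_{i<j}a^\nu_i$,
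$$\prod_\nu\sum_ja^\nu_j=\sum_j\Big[\prod_\nu(A_j^\nu+a_j^\nu)-\prod_\nu A_j^\nu\Big].$$
The left-hand side belongs to $\mathcal G$. On the right, every term other than $l_j$ has between $1$ and $k-1$ factors $a^\nu$, and (B.2) absorbs its factors $A^\nu$ into one of them. The induction hypothesis applies to these terms.

(2) Take $a$, $I$ and $\varrho$ as above. Let $\zeta$ be an annular cut-off equal to one near $\{\varrho\le|\xi|\le4\varrho\}$, and refine $I$ accordingly. Apply (B.1) to $g-\sum_{i\in I}\zeta(r_iD)g$, and (B.2) to $a'_i=1_{i\in I}\zeta(r_iD)g$. Adding the results gives $(a_j\,\varphi_0(r_jD)g)\in\mathcal D_0$, where $\varphi_0=(1-\zeta)1_{\{|\xi|<\varrho\}}$. The remaining symbol $\varphi-\varphi(0)\varphi_0$ vanishes at the origin and produces an element of $\mathcal D$.

(3) Partial summation is continuous from the $\ell^1$- to the $\ell^\infty$-seminorms. So we may take $l$ to be a product of elements of $\mathcal D_0$. Let $a\in\mathcal D_0$ be lacunary. For large $k$, the sequence $a_j\sum_{i<j-k}l_i$ is lacunary, with sum
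$$\Big(\sum_il_i\Big)\Big(\sum_ja_j\Big)-\sum_il_i\sum_{j\le i+k}a_j.$$
On each residue class of $i$, the innermost sum is of the form treated in (2). By (1), the whole expression belongs to $\mathcal G$. The omitted terms $a_jl_i$ with $j-k\le i<j$ form elements of $\mathcal L$. ∎

A *letter* is a finite sum $\alpha_j(x,z)=\sum e(z)a_j^z(x)$ with $\int_Q\alpha\,dz\in\mathcal L$, where each $e$ is bounded and each map $z\mapsto a^z\in\mathcal D$ is smooth on $\bar Q$. Letters are closed under products and under multiplication by $\mathcal A$. The random sequence $\alpha_j(X_j,z_j)$ has finite $\mathcal J$-seminorms. This follows from $|X_j-X_\infty|\le C_dr_j$, the control of local suprema, and Sobolev's inequality in $z$.

Put $(\mathsf du)_j(x,z)=u_{j+1}(x+r_jz)-u_j(x)$.

**Lemma B.2.** *Let either $u_j=\pi_j*g$ with $g\in\mathcal G$, or let $u$ be the potential of some $l\in\mathcal L$, defined by $u_j(X_j)=\mathbb E_j\sum_{i\ge j}l_i(X_i)$. Then $u\in\mathcal A$, and $\mathsf du$ is a letter.*

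*Proof.* In the first case, $u\in\mathcal A$ by Lemma B.1(2). The symbol of $\mathsf du$ is a Schwartz function vanishing at the origin, and $\mathsf du$ has mean zero in $z$.

In the second case, the mean of $\mathsf du$ is $-l$. Let $\pi_{j,i}$ be the law of $X_i-X_j$, and put $g=\sum_il_i\in\mathcal G$. Then
$$u_j=\pi_j*g-\sum_{i<j}l_i+\sum_{k\ge0}(\pi_{j,j+k}-\pi_j)*l_{j+k}+\sum_{k\ge1}(l_{j-k}-\pi_j*l_{j-k}).$$
For fixed $k$, the terms of the last two series belong to $\mathcal L$. Each of their seminorms is $O(b^{-k})$. For the first series, this holds because the rescaled kernels converge to $\pi$ at this rate in every $C^m$. For the second, it follows from the mean value theorem. So both series belong to $\mathcal L$, and $u\in\mathcal A$ by Lemma B.1.

It remains to apply $\mathsf d$ to the partial sums. The result is
$$l_j(x+r_jz)+\sum_{k\ge1}\big(l_{j-k}(x+r_jz)-l_{j-k}(x)\big),$$
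which converges in $\mathcal L$ in the same way, together with its $z$-derivatives. ∎

### B.3 Proof of Proposition 3.3

A *word* is an iterated sum of letters evaluated along the zoom,
$$I^k_j=\sum_{i_1<\dots<i_k<j}\alpha^1_{i_1}\cdots\alpha^k_{i_k},\qquad I^0=1.$$
Words converge in every $L^q$ by the Burkholder–Davis–Gundy inequality. Products of words are linear combinations of words.

We claim that the basic features in $\mathcal X$, $\mathcal H$ and $\mathcal J$ are finite sums of terms
$$\sigma I_\infty,\qquad I_j\,u_j(X_j),\qquad I_j\,\alpha_j(X_j,z_j),$$
respectively, with words $I$, scalars $\sigma\in\mathcal S$, $u\in\mathcal A$ and letters $\alpha$.

The variable $\chi(X_\infty)$ is the sum of $\langle\chi\rangle$ and the one-letter word of $\mathsf d(\pi_j*\chi)$. The three forms are preserved by (R1), (R3) and (R4), by the closure properties of letters. For (R2), we split a word at time $j$:
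$$\mathbb E_jI^k_\infty=\sum_{\nu=0}^kI_j^\nu\,u_j^\nu(X_j).$$
Here $u^k=1$, and $u^{\nu-1}$ is the potential of
$$l^\nu=\int_Q\alpha^\nu(u^\nu+\mathsf du^\nu)\,dz.$$
By Lemma B.2 and downward induction, $l^\nu\in\mathcal L$ and $u^\nu\in\mathcal A$. The martingale differences have the third form, since $I^\nu_{j+1}=I_j^\nu+I_j^{\nu-1}\alpha_j^\nu$ and $\mathsf du^\nu$ is a letter. This proves the claim.

Finally, $\mathbb EI^k_\infty=\langle\sum_jl^1_j\rangle$ belongs to $\mathcal S$ by Lemma B.1(1). As $\mathcal S$ is a closed algebra, the proposition follows. ∎

## Appendix C. Detailed arguments for the certificates

### C.1 The gain and moving averages

**Lemma C.1.** *For $Z,Z'\in\mathcal Q$, we have $0\le q(Z,\psi;G)\le C\|\psi\|^2$ and*
$$|q(Z,\psi;G)-q(Z',\psi;G')|\le C(|Z-Z'|+|G-G'|)\|\psi\|^2.$$
*Given $G$, $\varepsilon$ and a closed ball of fields $\psi$, there are a finite continuous partition of unity $p_\nu(Z,\psi)$ and linear maps $\theta_\nu$ into $\mathcal V$, of norm at most $C$, with*
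$$0\le q(Z,\psi;G)-\sum_\nu p_\nu(Z,\psi)\,\gamma(Z,\psi,\theta_\nu\psi;G)\le\varepsilon\|\psi\|^2.\tag{C.1}$$

*Proof.* Since $Z\in\mathcal Q$ and $\langle\psi\rangle=0$, we have $\gamma\le-\eta\|V\|^2+C\|\psi\|\|V\|$. Hence maximizers satisfy $\|V\|\le C\|\psi\|$. Taylor's formula and $\langle V\rangle=0$ give the first assertions.

For (C.1), it suffices by compactness to find one suitable $\theta$ near each point $(Z_0,\psi_0)$. If $\psi_0\ne0$, let $\theta$ map $\psi_0$ to a maximizer and vanish on its orthogonal complement. If $\psi_0=0$, expand
$$\gamma=-A_Z(V,V)-B(\psi,V)+O(\|\psi\|^3)\quad\text{for }\|V\|\le C\|\psi\|.$$
Here $B$ is bilinear, and the quadratic form $A_Z\ge\eta\|\cdot\|^2$ is continuous in $Z$. Let $\theta\psi$ maximize the quadratic part for $Z=Z_0$. ∎

Let $k(G)\in\mathcal T$ represent evaluation at $G$, and put
$$l(V)=k(G)-\langle k(G+V)\rangle,\qquad s(V)=k(G+V)-\langle k(G+V)\rangle.$$
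Then
$$\gamma(Z,\psi,V;G)=Z\cdot l(V)-\langle\psi\cdot s(V)\rangle-(\Lambda+2\eta)\|V\|^2.\tag{C.2}$$
By Taylor's formula, $l(\theta\psi)$ is a quadratic and $s(\theta\psi)$ a linear expression in the coordinates of $\psi$, with coefficients that are bounded continuous functions of $\psi$. Thus $l(\theta\psi_j)$ and $s(\theta\psi_j)(z_j)$ belong to $\mathcal J$.

By (C.1), $(q_j(G))\in\mathcal J$ for every certificate. So $y(G)$ is a feature, as are $c$ and $\tau$. We will also use double sums of continuous functions of features at two times $s<t$, weighted by the clock or by quadratic expressions as above. Such functions can be approximated on compact sets by sums of products. By (R4) and Lemma 3.2, these sums, and the conditional expectations of their partial sums, are therefore features.

In particular, $\mathfrak d(G)\in\mathcal X$. By Lemma C.1, $\mathbb E\mathfrak d(G)$ is Lipschitz in $G$, uniformly in $\chi$. Hence $\mathbb E\int\mathfrak d\,dG\in\mathcal S$, and the integral commutes with ultrafilter limits.

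We identify a sequence $(x_t)$ with the function that equals $x_t$ on $[\tau_t-c_t,\tau_t)$. For $0<h<1$, let $\beta_h$ be the symmetric tent density on $[0,h]$, and put
$$x^h_t=\int\beta_h(\tau_t-r)\,x(r)\,dr.$$
This is a convex combination of the $x_s$ with $s\le t$, and it equals $x_t$ if $c_t\ge h$. Therefore
$$\sum_tc_t|x_t-x_t^h|\le\frac4h\int_0^h\!\!\int_0^{\tau_\infty-a}|x(r+a)-x(r)|\,dr\,da.\tag{C.3}$$

By Hölder's inequality, the right-hand side is at most $4\tau_\infty^{2/3}h^{1/3}$ times the $3$-variation of $x$. Lépingle's inequality [26] bounds the $L^q$ norm of the $3$-variation of a martingale by that of its terminal value, for $1<q<\infty$. By induction over the rules, the $3$-variation of a basic feature has bounded moments of all orders. Hence the left-hand side of (C.3) tends to zero as $h\to0$, in every $L^q$ and uniformly in $\chi$, for every basic feature. By approximation, the same holds for every feature.

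### C.2 Proof of Proposition 3.4

Write $\mathbf E=\lim_{\mathfrak u}\mathbb E$. All $L^q$ norms in this proof refer to $\mathbf E$.

*The optimal process.* By Proposition 2.2, $U_j(X_j)$ is a bounded submartingale for each $G$. Put
$$H_j=\mathbb E_jU_{j+1}(X_{j+1}),\qquad H_{j+1/2}=U_{j+1}(X_{j+1}),\qquad A_j=H_j-U_j(X_j)\ge0.$$
For $j\le0$, $H_j$ is deterministic. Let $H_{-\infty}$ be its limit, and put $H_\infty=Z_\infty$. The Doob decomposition gives a variable $M$ with
$$H_t=M_t+\sum_{j\le t}A_j\quad(t<\infty),\qquad H_\infty\ge M+\sum_jA_j.\tag{C.4}$$
The inequality uses Proposition 2.2(2). Since $\mathbb E_j\sum_{i\ge j}A_i\le2\|w\|_\infty$, all moments of $\sum_jA_j$ and of $M$ are bounded by constants $C_\delta$.

*Projection.* The bounded elements of $\mathcal X$ form the real part of a commutative $C^*$-algebra, and $\mathbf E$ is a probability measure on its spectrum. The functional $g\mapsto\mathbf E[Mg]$ has a density with $L^{16}$ norm at most $C_\delta$. Approximating this density by a continuous function gives a bounded $f\in\mathcal X$ with $\mathbf E|f|^{16}\le C_\delta$ and
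$$|\mathbf E[(M-f)\cdot g]|\le\varepsilon\|g\|_2\quad\text{for all }\mathcal T\text{-valued }g\in\mathcal X.\tag{C.5}$$
This $f$ fixes the clock, and $\|\tau_\infty\|_8\le C$.

Apply the same argument to the bounded features indexed by finite $t$, with the measure $g\mapsto\mathbf E\sum_tc_tg_t$. The density of $g\mapsto\mathbf E\sum_tc_tg_tH_t$ has values in $\mathcal Q$, because $\mathcal Q$ is compact and convex. Approximate it in $L^2$ by a continuous function, and project the values onto $\mathcal Q$. This defines $(Z_t)$.

Put $Z_{-\infty}=\lim_{\mathfrak u}H_{-\infty}$. The first assertion of the proposition follows from Proposition 2.2(3). For all features $\kappa$,
$$\Big|\mathbf E\sum_tc_t\kappa_t\cdot(H_t-Z_t)\Big|\le C\varepsilon\,\big\|\sup_t|\kappa_t|\big\|_4.\tag{C.6}$$
The times $\pm\infty$ do not contribute here.

*More general weights.* Let $l_j$ be a quadratic expression in $\psi_j$ with coefficients in $\mathcal H$. Suppose that $|l_j|\le\Gamma c_j$ with $\|\Gamma\|_4\le C$. We claim that
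$$\Big|\mathbf E\sum_jl_j\cdot(H_j-Z_j)\Big|\le C\varepsilon.\tag{C.7}$$
This is not a special case of (C.6), since $l_j/c_j$ need not be a feature.

By (C.3), (C.4) and the remarks following (C.3), replacing $H-Z$ by $(H-Z)^h$ causes an error that vanishes as $h\to0$. Moreover,
$$\sum_jl_j\cdot(H-Z)_j^h=\sum_tc_t\kappa_t\cdot(H_t-Z_t),\qquad\kappa_t=\sum_{j\ge t}l_j\int_0^1\beta_h(\tau_j-\tau_t+ac_t)\,da.$$
The term $j=t$ is at most $\Gamma$ in modulus. The remaining nonzero terms have total clock at most $h$, so $|\kappa_t|\le3\Gamma$. The sequence $\mathbb E_t\kappa_t$ is a feature. By (C.6) and Doob's inequality, we obtain the bound $C\varepsilon$ for every $h$. This proves (C.7).

*The defect.* Fix $G$, and apply Lemma C.1. Put
$$l_j=\sum_\nu p_\nu\,l(\theta_\nu\psi_j),\qquad s_j=\sum_\nu p_\nu\,s(\theta_\nu\psi_j)(z_j),$$
with $p_\nu=p_\nu(Z_j,\psi_j)$. Test Proposition 2.2(1) with the moves $\theta_\nu\psi_j$, and compare with (C.1) and (C.2). This gives
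$$q_j-A_j\le\varepsilon c_j+(Z_j-H_j)\cdot l_j+\mathbb E_j[(\Delta M_j-\Delta f_j)\cdot s_j].$$
Let $\kappa\in\mathcal H$ be nonnegative with $\|\sup_j\kappa_j\|_4\le C$. We use (C.7), and (C.5) with $g=\sum_j\kappa_js_j$, whose $L^2$ norm is at most $C$. We obtain
$$\mathbf E\sum_j\kappa_j(q_j-A_j)\le C\varepsilon.\tag{C.8}$$

Put $R_t=Z_t-H_t+M_t-f_t$. By (C.4),
$$y_s-y_t\le R_s-R_t+\sum_{s<j\le t}(q_j-A_j)\quad\text{for }s<t.$$
Multiply by $c_sc_t\kappa_{s,t}$, where $\kappa_{s,t}=\min(1,(y_s-y_t)_+/\varepsilon)$, and sum. The result is
$$\mathfrak d\le\varepsilon\tau_\infty^2+\sum_tc_t\kappa'_tR_t+\sum_j\kappa''_j(q_j-A_j),$$
$$\kappa'_t=\sum_{s>t}c_s\kappa_{t,s}-\sum_{s<t}c_s\kappa_{s,t},\qquad\kappa''_j=\sum_{s<j\le t}c_sc_t\kappa_{s,t}\ge0.$$
Under the expectation, we may replace these weights by $\mathbb E_t\kappa'_t$ and $\mathbb E_j\kappa_j''$. Both are features. Their suprema are bounded in $L^4$ by $C$, since $|\kappa'|,\kappa''\le\tau_\infty^2$.

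The last sum is controlled by (C.8), and the part $Z-H$ of $R$ by (C.6). The part $M-f$ is controlled by (C.5) with $g=k(G)\sum_tc_t\mathbb E_t\kappa'_t$. Hence $\mathbf E\,\mathfrak d(G)\le C\varepsilon$, uniformly in $G$. ∎

### C.3 Proof of Proposition 3.5

Put $h=\varepsilon^{1/4}$ and $y^*=\sup_{t,G}|y_t(G)|$. Then $\|y^*\|_8+\|\tau_\infty\|_8\le C$.

*Oscillation within a window.* Let $\Xi$ be the supremum of $\|(f+D)_t-(f+D)_s\|_\infty$ over all $s\le t$ with $\tau_t-\tau_s<h$. We claim that
$$\|\Xi\|_4\le Ch^{1/4}.\tag{C.9}$$
The contribution of $D$ is at most $Ch$. Only increments with $|\Delta f_j|^2<h$ occur in such a window. Put $d_j=\Delta f_j1_{\{|\Delta f_j|^2<h\}}$. Then $|\mathbb E_jd_j|\le\min(\sqrt h,c_j/\sqrt h)$, so these means sum to at most $2\sqrt h$ over a window.

The martingale differences $d_j-\mathbb E_jd_j$ are bounded by $2\sqrt h$ and have conditional variances at most $\tilde c_j=\min(c_j,h)$. Group the indices into blocks according to the integer part of $h^{-1}\sum_{i<j}\tilde c_i$. Each block has $\sum\tilde c_j\le2h$, and each window meets at most three blocks. The Burkholder–Rosenthal inequality [23] bounds the fourth moment of the oscillation on a block by $Ch\,\mathbb E\sum_{\rm block}\tilde c_j$. Summing over the blocks proves (C.9).

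*An increasing substitute for $y$.* Put $B_t=\sup_{s\le t}y^h_s$, pointwise in $G$. This process is adapted and increasing.

For $s<t$, the kernels defining $y_s^h$ and $y_t^h$ cross once. The positive part of their difference lies to the left of the negative part. Both parts are bounded by $2/h$ and have the same mass $a$. Thus $y_s^h-y_t^h\le\min\big(2ay^*,\,4\mathfrak d/(ah^2)\big)$, which gives
$$0\le B_t-y_t^h\le3h^{-1}(y^*\mathfrak d)^{1/2}.$$
Inserting the identity $|x|=x+2x_-$ into (C.3) gives
$$\sum_tc_t|y_t-y_t^h|\le4hy^*+8\mathfrak d/h.$$

Define $\Phi_j=S(f_j+D_j+B_j)$, and recall that $Z=f+D+y$. The operator $S$ is bounded from $L^1$ to $\mathcal T$, and all norms on $\mathcal T$ are equivalent. Together with (C.9), the last two estimates yield
$$\big\|\sup_j|\Phi_j-SZ_j^h|\big\|_{4/3}+\mathbb E\sum_jc_j|Z_j-Z_j^h|+\mathbb E|S(B_\infty-y_\infty)|\le C\varepsilon^{1/16}.\tag{C.10}$$

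*One step.* Write $\Delta v_j=V_j+e_j$, where $V_j$ is the orthogonal projection onto $\mathcal V$. Both parts have mean zero. By convexity, $Z_j^h\in\mathcal Q$. Apply $S$ to the inequality $\gamma\le q$ and evaluate at $v_j$:
$$\big(SZ_j^h-Sq(Z_j^h,\psi_j)\big)(v_j)\le\mathbb E_j\big[S(Z_j^h+\Delta f_j)(v_j+V_j)\big]+(\Lambda+2\eta)\|\Delta v_j\|^2.$$
We make three replacements.

1. Replacing $V_j$ by $\Delta v_j$ costs at most $C_\delta\|e_j\|(\|\Delta v_j\|+c_j^{1/2})$, by Taylor's formula and $\langle e_j\rangle=0$.
2. Replacing $SZ_j^h$ by $\Phi_j$ on both sides costs at most $C|\Phi_j-SZ_j^h|\,\|\Delta v_j\|^2$, since $\langle\Delta v_j\rangle=0$.
3. Replacing $q(Z_j^h,\psi_j)$ by $q_j$ costs at most $Cc_j|Z_j-Z_j^h|$, by Lemma C.1.

Let $\mathrm{err}_j$ be the sum of these costs, and put $\Psi_j=\Phi_j-Sq_j$. As $B$ increases, $\Phi_j+S\Delta f_j\le\Psi_{j+1}$. Hence
$$\Psi_j(v_j)\le\mathbb E_j\Psi_{j+1}(v_{j+1})+(\Lambda+2\eta)\|\Delta v_j\|^2+\mathrm{err}_j.$$

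*Summation.* Since $|v|\le R$, all moments of $\sum_j\|\Delta v_j\|^2$ are bounded, and its expectation is $\langle|v|^2\rangle$. Also, $\mathbb E\sum_jc_j\le\mathbb E|f|^2\le C_\delta$. By Hölder's inequality and (C.10),
$$\mathbb E\sum_j\mathrm{err}_j\le C_\delta\,e(v)^{1/2}+C\varepsilon^{1/16}.$$
As $j\to-\infty$, we have $\Psi_j\to SZ_{-\infty}$ and $v_j\to0$. As $j\to\infty$, we have $v_j\to v(X_\infty)$ and $\lim\Psi_j\le SZ_\infty+S(B_\infty-y_\infty)$. Dominated convergence gives
$$(SZ_{-\infty})(0)\le\langle S^2w(\chi,v)+(\Lambda+2\eta)|v|^2\rangle+C_\delta\,e(v)^{1/2}+C\varepsilon^{1/16}.$$
The claim follows from $S^2w\le w+2\delta$ and $\eta R^2=\delta$. ∎
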